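\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\title{Non-Proper Variable-to-Fixed Length Codes Double the Long-Run Overflow Exponent of Memoryless Parametric Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\epr}{\epsilon^{\mathrm{pr}}}

\begin{document}

\maketitle

\begin{abstract}
Variable-to-fixed (V-F) length coding is studied without the requirement that the dictionary be proper. The source is memoryless and non-uniform, and belongs to a compact exponential family on a finite alphabet $\mathcal X$. The figure of merit is the long-run fraction $\epsilon$ of segments whose rate exceeds a target; for proper codes, this is the usual overflow probability. For targets above the entropy and bounded away from $\ln|\mathcal X|$, we show that the least such fraction is the \emph{square} of the proper optimum, up to a power of $\ln M$, where $M$ is the dictionary size. A universal code attains this limit. In the moderate deviations regime, the dispersion is unchanged for $\epsilon\geq(\ln M)^{-1/2}$, is halved for $\epsilon\leq(\ln M)^{-3/2}$, and passes through infinitely many explicit phases in between. For moderate deviations with $\epsilon$ below every power of $\ln M$, we find the exact trade-off between dispersion and look-ahead. For fixed $\epsilon$, the limit is given by a Brownian tiling problem and is strictly better than the Gaussian limit of proper codes.
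\end{abstract}

\section{Introduction}
A V-F length encoder cuts the source stream into words from a dictionary of size $M$ and sends the index of each word. The decoder looks up the words and concatenates them. It is customary to require a \emph{proper} dictionary, in which no word is a prefix of another. The decoder has no need of this property, and without it the encoder can choose where to cut.

Tunstall \cite{tunstall} found the proper dictionary with the largest mean segment length; see \cite{drmota} for its analysis. Jelinek and Schneider \cite{jelinek} studied buffer overflow. Merhav and Neuhoff \cite{merhavNeuhoff} found the best exponent, among proper codes, of the probability that the rate of a segment exceeds a target. Iri and Kosut \cite{iri} fixed this overflow probability at $\epsilon$. For universal proper codes on a $d$-dimensional exponential family, they obtained the rate
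\begin{equation}
\label{eq:IK}
H+\sigma\sqrt{\frac{H}{\ln M}}\,Q^{-1}(\epsilon)+H\frac d2\frac{\ln\ln M}{\ln M}+o\left(\frac{\ln\ln M}{\ln M}\right),
\end{equation}
where $H$ and $\sigma^2$ are the entropy and varentropy, and $Q$ is the standard normal tail. They left the behavior of non-proper codes open. Later work treats lossy V-F codes \cite{iriLossy,truong} and the empirical rate of proper parsings over many segments \cite{merhav2026}.

Non-proper dictionaries have mainly been studied for their mean rate. Savari \cite{savari} showed that they can outperform Tunstall's dictionary on very predictable sources, and further constructions appear in \cite{yamamoto,marlin}. Parsing with look-ahead is a known way to reduce the number of segments \cite{matias}. We are not aware of earlier work showing that these freedoms improve the overflow exponent or the dispersion.

The segments of a proper code are i.i.d., so the first one represents them all. A non-proper code can choose where every segment starts, except the first. We therefore measure overflow by its long-run frequency, which leaves the performance of every proper code unchanged. Under this criterion, we show that the optimal exponent for memoryless sources is exactly twice that of \cite{merhavNeuhoff}. It is attained with look-ahead $O(\ln M)$, by a code whose mean rate exceeds $H$ by at most the model cost term of (\ref{eq:IK}) plus $O(1/\ln M)$.

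The second term of (\ref{eq:IK}) changes as well. For fixed $\epsilon$, its coefficient $Q^{-1}(\epsilon)$ can be strictly lowered. For $\epsilon=(\ln M)^{-a}$ with $a>0$, the optimal rate is
\begin{equation}
\label{eq:rate}
H+(1+o(1))\,\sigma\sqrt{\frac{v(a)H}{\ln M}}\,Q^{-1}(\epsilon),
\end{equation}
where
\begin{equation}
\label{eq:v}
v(a)=\begin{cases}
1, & a\leq 1/2,\\
1/(2a), & 1/2\leq a\leq 3/4,\\
\displaystyle\max_{k\in\{1,2,\dots\}}\frac{(2k-1)(2a+k-1)}{4ak^2}, & 3/4<a<3/2,\\
1/2, & a\geq 3/2.
\end{cases}
\end{equation}

The mechanism is as follows. Suppose that segments should have at least $n$ letters. A burst of improbable letters that spoils one segment is harmless if a cut falls in its middle. Ordinary segments have a little spare length, which the parser can use to steer the position of its cuts modulo $n$. A single burst that blocks all $n$ residues costs as much as two ordinary bursts, and this squares the probability. At rates near the entropy, however, steering takes about $\sqrt n$ segments. Several smaller bursts within that time can then block the residues together. The integer $k$ in (\ref{eq:v}) is their number.

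Sec. \ref{sec:problem} states the problem. Secs. \ref{sec:dict} and \ref{sec:codes} describe the dictionary and the parsers. The results are stated in Sec. \ref{sec:main}, and Sec. \ref{sec:prelim} collects preliminary estimates. Achievability is proved in Sec. \ref{sec:ach} and the converses in Sec. \ref{sec:conv}. Sec. \ref{sec:concl} concludes.

\section{Problem Statement}
\label{sec:problem}
Let $\mathcal X$ have $m\geq2$ letters, let $\Theta\subset\mathbb R^d$ be compact, and consider the family
\[
p_\theta(x)=\exp\{\langle\theta,\boldsymbol\tau(x)\rangle-\psi(\theta)\},\qquad \theta\in\Theta,
\]
where $\psi$ is the normalizing function. By compactness, $0<p_{\min}\leq p_\theta(x)\leq p_{\max}<1$. The source $X_1,X_2,\dots$ is i.i.d. with a non-uniform law $p$ from the family. The \emph{information} of a word $w$ is $\imath(w)=-\ln p(w)$. The mean and variance of $\imath(X_1)$ are $H$ and $\sigma^2>0$. Rates are in nats. \emph{Position} $i\geq0$ is the boundary after the $i$-th letter, and $x(i,j]=x_{i+1}\cdots x_j$.

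A \emph{code} $\phi$ consists of a dictionary of at most $M$ nonempty words and a parser. The parser is a measurable map from infinite sequences to \emph{cuts} $0=c_0<c_1<\cdots$, such that every \emph{segment} $x(c_j,c_{j+1}]$ is in the dictionary. It has \emph{look-ahead} $\Delta$ if, for every $t$, the cuts in $[0,t]$ are determined by $x(0,t+\Delta]$. A \emph{proper code} is one whose dictionary is proper; it has look-ahead $0$.

Fix a target length $n$, and put
\[
R=\frac{\ln M}{n},\qquad z=\frac{\sqrt n\,(R-H)}{\sigma}.
\]
A segment is \emph{short} if it has fewer than $n$ letters, that is, if its rate exceeds $R$. Otherwise it is \emph{long}. Let $K_N$ be the number of segments starting in $[0,N)$, and let $S_N$ be the number of short ones among them. The \emph{overflow probability} and the \emph{mean rate} of $\phi$ are
\begin{equation}
\label{eq:def}
\epsilon(\phi)=\limsup_{N\to\infty}\frac{\EE S_N}{\EE K_N},\qquad
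\bar R(\phi)=\limsup_{N\to\infty}\frac{\EE K_N}{N}\ln M .
\end{equation}
For a proper code, Wald's identity shows that $\epsilon(\phi)$ is the probability that the first segment is short, which is the criterion of \cite{merhavNeuhoff,iri}.

Let $\epsilon^*=\epsilon^*(M,n)$ be the infimum of $\epsilon(\phi)$ over all codes, including those designed for $p$. Let $\epsilon^*_\Delta$ and $\epr$ be the infima over codes with look-ahead $\Delta$ and over proper codes. The optimal $\epsilon$-coding rate is
\[
R_M^*(\epsilon)=\inf\left\{\frac{\ln M}{n}:\ \epsilon^*(M,n)\leq\epsilon\right\}.
\]

Limits are taken along sequences of pairs $(M,n)$ with $n\to\infty$ and $H/2\leq R\leq R_1$, for a fixed $R_1\in(H,\ln m)$. The letter $C$ denotes positive constants. They may depend on the family, on $p$, on $R_1$ and on parameters declared fixed, but not on $M$, $n$ or the code.

We use the standard bounds of the method of types \cite{csiszar} and the block coding exponent
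\[
E(R)=\min\{D(q\|p):\ H(q)\geq R\}.
\]
This function is convex, and is Lipschitz on compact subsets of $[0,\ln m)$. It satisfies $E(R)\sim(R-H)^2/(2\sigma^2)$ as $R\downarrow H$; see \cite{csiszar,altug}. In particular,
\begin{equation}
\label{eq:Ez}
z^2/C\leq nE(R)\leq Cz^2\qquad\text{for } H\leq R\leq R_1 .
\end{equation}

\begin{Remark}
Let $e_n(M)$ be the least error probability of a block code with length $n$ and $M$ codewords. Any dictionary has at most $M$ prefixes of length $n$, so the first segment of any code is short with probability at least $e_n(M)$. Conversely, any $\lfloor M/(mn)\rfloor$ words of length $n$ can be completed to a proper code. Hence $e_n(M)\leq\epr\leq e_n(\lfloor M/(mn)\rfloor)$, and the classical block coding asymptotics \cite{csiszar,altug,kontoyiannis} give the benchmarks
\begin{align*}
\ln\epr&=-nE(R)+O(\ln n)&&\text{if } R\geq H,\\
-\ln\epr&\sim z^2/2&&\text{if } z\to\infty,\ z=o(\sqrt n),\\
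\epr&\to Q(\zeta)&&\text{if } z\to\zeta\in\mathbb R .
\end{align*}
The gains below thus concern the long-run criterion (\ref{eq:def}). They are not available for the first segment.
\end{Remark}

\section{Threshold Dictionary}
\label{sec:dict}
The proper dictionaries of \cite{drmota,merhavNeuhoff,iri} consist of the words at which a measure of complexity first crosses a threshold. We use thresholds of the same kinds, on likelihood and on type class size, but keep all words that have not crossed them.

Let $\mathcal T_w$ be the set of rearrangements of $w$. For a large constant $C_0$ depending only on the family, put
\[
\gamma=\ln M-\frac d2\ln\ln M-C_0,\qquad \gamma'=\gamma-\ln\frac1{p_{\min}},\qquad
\Lambda=\left\lceil\frac{\ln M}{\ln(1/p_{\max})}\right\rceil+1 .
\]
Our dictionary is $\D=\D_1\cup\D_2$, where $w$ ranges over nonempty words and
\[
\D_1=\Big\{w:\ \max_{\theta\in\Theta}p_\theta(w)\geq e^{-\gamma}\Big\},\qquad
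\D_2=\Big\{w:\ |w|\leq\Lambda,\ |\mathcal T_w|\leq\frac{M}{2(\Lambda+1)^m}\Big\}.
\]
It depends on neither $p$ nor $n$. The \emph{longest match} at position $i$ is the longest word $x(i,j]$ in $\D$, and $\lambda(i)$ is its length. The following lemma is proved in Appendix \ref{app:dict}.

\begin{Lemma}
\label{lem:dict}
For large $M$:
\begin{enumerate}
\item[(i)] $|\D|\leq M$. The dictionary contains all letters and all nonempty subwords of its words. Its words have length at most $\Lambda=O(n)$.
\item[(ii)] $\D$ contains every nonempty word with information at most $\gamma$. Every longest match has information greater than $\gamma'$, and length at least $n/C$.
\item[(iii)] If $R\geq H$, then $\PP(\lambda(i)\leq n)\leq n^Ce^{-nE(R)}$.
\end{enumerate}
\end{Lemma}

\section{Steering Code and Anchor Code}
\label{sec:codes}
Both codes use the dictionary $\D$. Call position $i$ \emph{bad} if $\lambda(i)<n$. This depends only on the \emph{window} $x(i,i+n]$.

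The \emph{steering code} has two integer parameters, $G>2\Lambda$ and $W\geq0$. Group the bad positions into \emph{clusters}, starting a new cluster whenever two consecutive bad positions are more than $G$ apart. If a cluster begins at $s$, its \emph{head} is its intersection with $[s,s+W]$. If the head ends at $e$, its \emph{zone} is $[s-G,e]$. Zones are disjoint, and the bad positions in a zone are exactly those of its head. A head is \emph{open} if it misses some residue class modulo $n$.

At a cut $c$, the parser acts as follows.
\begin{itemize}
\item Suppose $c$ is in the zone of an open head. Let $r(c)$ be the least $r\geq0$ such that $c+r$ is not congruent modulo $n$ to any element of the head. The next segment has length $\min\{\lambda(c),\,n+r(c)\}$.
\item Otherwise, the next segment is the longest match.
\end{itemize}
This parser has look-ahead $G+W+n$, and its short segments start only at bad positions. Unless stated otherwise,
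\begin{equation}
\label{eq:default}
G=\lceil n^{3/2}\rceil,\qquad W=G\lceil\ln n\rceil .
\end{equation}
The code then depends on $n$ but not on $p$.

The \emph{anchor code} depends on neither. Let $a_0=0$. For $j\geq1$, let the anchor $a_j$ be the candidate $t\in\{6j\Lambda^2,(6j+3)\Lambda^2\}$ with the larger value of $\min_{|i-t|\leq\Lambda^2}\lambda(i)$. Cut at all anchors. Between consecutive anchors, use a factorization over $\D$ whose shortest segment is as long as possible. Ties are broken by any fixed rule.

\section{Main Results}
\label{sec:main}
The assumptions of Sec. \ref{sec:problem} are in force. All converses apply to arbitrary dictionaries, even those designed for $p$.

\begin{Theorem}[Squaring]
\label{thm:square}
For $H\leq R\leq R_1$,
\begin{equation}
\label{eq:square}
\ln\epsilon^*=-2nE(R)+O(\ln n)=2\ln\epr+O(\ln n).
\end{equation}
Both the anchor code and the steering code attain (\ref{eq:square}). If $z^2/\ln n\to\infty$, the steering code also satisfies
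\begin{equation}
\label{eq:mean}
\bar R\leq H+H\frac d2\frac{\ln\ln M}{\ln M}+O\left(\frac1{\ln M}\right).
\end{equation}
If $R-H$ is bounded away from zero, then $G$ and $W$ can be chosen so that (\ref{eq:square}) and (\ref{eq:mean}) are attained with look-ahead $O(\ln M)$.
\end{Theorem}

When $z^2=O(\ln n)$, the error term in (\ref{eq:square}) hides the answer. The next theorem treats this range, in which $\epr=n^{-b+o(1)}$.

\begin{Theorem}[Transition]
\label{thm:trans}
Let $z\to\infty$ and $z^2/(2\ln n)\to b\in[0,\infty)$, with $b\neq1/2$. Then $-\ln\epsilon^*\sim\kappa(b)z^2/2$, where
\[
\kappa(b)=\begin{cases}
1,& b<1/2,\\[2pt]
\displaystyle\min_{k\in\{1,2,\dots\}}\left\{\frac{2k^2}{2k-1}-\frac{k-1}{2b}\right\},& b>1/2 .
\end{cases}
\]
The steering code attains this limit.
\end{Theorem}

\begin{Example}
We have $\kappa(b)=2$ for $b\geq3/4$, and $\kappa(b)=\frac83-\frac1{2b}$ for $15/28\leq b\leq3/4$. As $b$ decreases, the minimizer changes from $k$ to $k+1$ at $b=(4k^2-1)/(8k^2-4)$. These points accumulate at $1/2$, where $\kappa$ jumps between $1$ and $3/2$.
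\end{Example}

\begin{Theorem}[Look-ahead]
\label{thm:look}
Let $z/\sqrt{\ln n}\to\infty$ and $z=o(\sqrt n)$. If $\Delta(R-H)/\ln M\to\rho\in[0,\infty]$, then
\[
-\ln\epsilon^*_\Delta\sim\frac{z^2}{2-\min\{\rho,1\}}.
\]
\end{Theorem}

For bounded $z$, let $B$ be a standard Brownian motion, $T$ a positive integer, $\zeta\in\mathbb R$ and $\alpha\in(0,1)$. A \emph{tiling} divides $[0,T]$ into finitely many intervals of length at most $1$. A tile is \emph{good} if it has length $1$ and the increment of $B$ over it is at most $\zeta$. Good tiles cost $-\alpha$, and the others cost $1-\alpha$. Let $f_T(B,\zeta,\alpha)\in[-T,T]$ be the least cost of a tiling, let $F_T(\zeta,\alpha)$ be its expectation, and define
\[
\Psi(\zeta)=\inf\{\alpha\in(0,1):\ F_T(\zeta,\alpha)<0\text{ for some }T\}.
\]

\begin{Theorem}[Non-vanishing overflow]
\label{thm:fixed}
If $z\to\zeta\in\mathbb R$, then $\epsilon^*\to\Psi(\zeta)$, and the dictionary $\D$ suffices to approach this limit. Moreover, $0<\Psi(\zeta)<Q(\zeta)$.
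\end{Theorem}

The parser for Theorem \ref{thm:fixed} may spend extra segments, and we do not claim that its mean rate tends to $H$.

\begin{Corollary}
\label{cor}
Let $M\to\infty$.
\begin{enumerate}
\item[(i)] For each fixed $\epsilon\in(0,1)$, there is $\zeta<Q^{-1}(\epsilon)$, depending only on $\epsilon$, such that $R^*_M(\epsilon)\leq H+(\zeta+o(1))\sigma\sqrt{H/\ln M}$.
\item[(ii)] If $\epsilon\to0$, $\ln(1/\epsilon)=o(\ln M)$ and $\ln(1/\epsilon)/\ln\ln M\to a\in[0,\infty]$, then $R^*_M(\epsilon)$ is given by (\ref{eq:rate}) and (\ref{eq:v}).
\end{enumerate}
\end{Corollary}

The bounds on $\Psi$ and the corollary are proved in Appendix \ref{app:psi}.

\section{Preliminary Results}
\label{sec:prelim}
The first two lemmas apply to every code.

\begin{Lemma}
\label{lem:count}
Let $L\geq n$. If each interval of $L$ positions contains the start of a short segment with probability at least $\pi$, then $\epsilon(\phi)\geq\pi n/(2L)$.
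\end{Lemma}
\begin{proof}
We have $\EE S_N\geq\pi\lfloor N/L\rfloor$ and $K_N-S_N\leq\lceil N/n\rceil$. Hence $\epsilon(\phi)\geq(\pi/L)/(\pi/L+1/n)$.
\end{proof}

An occurrence $x(i,j]$ of a word \emph{touches} an interval $J$ of positions if $[i,j]\cap J\neq\emptyset$.

\begin{Lemma}
\label{lem:rare}
For $\mu\geq1$, the probability that $J$ is touched by an occurrence of a dictionary word with information greater than $\mu$ is at most $M(|J|+C\mu)e^{-\mu}$.
\end{Lemma}
\begin{proof}
A word $w$ has at most $|J|+|w|$ placements touching $J$, each of probability $e^{-\imath(w)}$. Also $|w|\leq C\imath(w)$, and $ye^{-y}$ decreases for $y\geq1$.
\end{proof}

\begin{Lemma}
\label{lem:two}
If $R\geq H$ and $|i-j|\geq n-1$, then $\PP(\lambda(i)\leq n,\ \lambda(j)\leq n)\leq n^Ce^{-2nE(R)}$.
\end{Lemma}
\begin{proof}
Each event depends on $n+1$ letters, and at most two letters are shared. Given the shared letters, the events are independent. Conditioning on those letters multiplies a probability by at most $p_{\min}^{-2}$. Now apply Lemma \ref{lem:dict}(iii).
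\end{proof}

For overlapping windows, we use Mogul'skii's moderate deviations theorem \cite{mogulskii}. Let $z\to\infty$ and $z=o(\sqrt n)$. Let $Y_n$ be the piecewise linear function with
\[
Y_n(j/n)=\frac{\imath(X(0,j])-jH}{\sigma z\sqrt n}.
\]
On each fixed interval $[0,A]$, the functions $Y_n$ satisfy the large deviation principle in the uniform norm with speed $z^2$. The rate function is $I(f)=\frac12\int\dot f^2$ for absolutely continuous $f$ with $f(0)=0$, and is infinite otherwise.

Given $\rho\in[0,1]$ and $\delta>0$, put $R_\delta=R+\delta(R-H)$. Call position $i$ \emph{high} if $\imath(x(i,i+n])>nR_\delta$. There is an \emph{obstacle} at $i$ if all positions in $[i,i+(\rho+4\delta)n]$ are high.

\begin{Lemma}
\label{lem:mdp}
Let $z\to\infty$ and $z=o(\sqrt n)$, and fix $\rho\in[0,1]$.
\begin{enumerate}
\item[(i)] For fixed $A$, a given interval of at most $An$ positions contains bad positions $i\leq j$ with $j-i\geq\rho n$ with probability at most $\exp\{-(1-o(1))z^2/(2-\rho)\}$.
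\item[(ii)] For each $\xi>0$, there is $\delta\in(0,1/4)$ such that, for large $n$, an obstacle occurs at a given position with probability at least
\begin{equation}
\label{eq:pi}
\pi=\exp\left\{-\left(\frac1{2-\rho}+\xi\right)z^2\right\}.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Fix $\nu\in(0,1)$. The window at a bad position $i$ has information above $\gamma=nR-O(\ln n)$. Thus $Y_n(i/n+1)-Y_n(i/n)\geq1-\nu$ for large $n$. Consider the functions $f$ with increments at least $1-\nu$ over $[s,s+1]$ and $[t,t+1]$, for some $s,t\in[0,A]$ with $t-s\geq\rho$. They form a closed set. For such an $f$, the function $g=1_{[s,s+1]}+1_{[t,t+1]}$ satisfies
\[
\int g\dot f\geq2(1-\nu),\qquad \int g^2\leq2(2-\rho).
\]
By Cauchy--Schwarz, $I(f)\geq(1-\nu)^2/(2-\rho)$. Apply the large deviation upper bound and let $\nu\to0$.

(ii) Choose $\beta>1$ with $(\beta^2-1)/(2-\rho)<\xi$, and let $\dot f=\beta(1_{[0,1]}+1_{[\rho,\rho+1]})/(2-\rho)$. Then $I(f)=\beta^2/(2-\rho)$, and $f(t+1)-f(t)=\beta$ for all $t\in[0,\rho]$. For small $\delta$, continuity gives $f(t+1)-f(t)>1+\delta$ on $[0,\rho+4\delta]$. This is an open condition on $f$. When $Y_n$ satisfies it, there is an obstacle at $0$. Apply the large deviation lower bound.
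\end{proof}

\section{Achievability}
\label{sec:ach}
\subsection{When Steering Succeeds}
Fix $u\in(0,1]$ such that $r(c)\leq un$ for every open head; $u=1$ always works. Call $s\geq G$ \emph{heavy} if there are $i,j\in[s-G,s]$ with $j-i\geq G-2\Lambda$ and
\[
\imath(x(i,j])>\gamma'\left(\frac{j-i}{n}-u\right).
\]

\begin{Lemma}
\label{lem:steer}
If an open head begins at $s\geq G$ and $s$ is not heavy, then no element of the head is a cut. Further, suppose that $z\geq1$ and $(G-2\Lambda)(R-H)\geq(1+\delta)u\ln M$ for a fixed $\delta>0$. Then, with $C$ independent of $G$,
\begin{equation}
\label{eq:heavy}
\PP(s\text{ is heavy})\leq Cn^2\exp\{-(G-2\Lambda)(R-H)^2/C\}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $c$ and $c'$ be the first and last cuts in $[s-G,s]$, with $h$ segments between them. Then $c'-c\geq G-2\Lambda$. None of these segments starts at a bad position. Each therefore has length $n+y$, with $y$ between $0$ and the current value of $r$, and it decreases $r$ by exactly $y$. Hence
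\begin{equation}
\label{eq:excess}
c'-c-hn=r(c)-r(c').
\end{equation}
Suppose that $r(c')>0$. Then each of the $h$ segments is a longest match, so $h\gamma'\leq\imath(x(c,c'])$. Since $s$ is not heavy, this gives $c'-c-hn\geq un\geq r(c)$, contradicting (\ref{eq:excess}). Thus $r(c')=0$. From $c'$ to the end of the zone, the parser takes steps of length $n$ in a residue class that misses the head.

For (\ref{eq:heavy}), note that $\gamma'/n-H=(1-o(1))(R-H)$. For $L=j-i\geq G-2\Lambda$, the threshold in the definition of heaviness exceeds the mean $LH$ by
\[
L(\gamma'/n-H)-u\gamma'\geq\left(\frac{\delta}{1+\delta}-o(1)\right)L(R-H).
\]
Apply Hoeffding's inequality to each of the at most $(2\Lambda+1)^2$ pairs $(i,j)$.
\end{proof}

Consequently, if a bad position $i\geq G+W$ is a cut, one of the following holds.
\begin{enumerate}
\item[(F1)] The cluster of $i$ begins before $i-W$. Then $[i-W-G,i-W)$ contains a bad position, and so does every interval of $G$ positions in $[i-W,i]$.
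\item[(F2)] The position $i$ is in a head that is not open. Then the bad positions in $[i-W,i+W]$ meet all residue classes.
\item[(F3)] Some $s\in[i-W,i]$ is heavy.
\end{enumerate}
Call $[jn,(j+1)n)$ the $j$-th \emph{cell}. All segments of the steering code have length between $n/C$ and $Cn$. Therefore
\begin{equation}
\label{eq:cell}
\epsilon(\phi)\leq C\limsup_{j\to\infty}\PP(\text{cell $j$ contains a bad cut}).
\end{equation}

\subsection{Squaring}
We prove the achievability claims of Theorem \ref{thm:square}, starting with the steering code. By (\ref{eq:Ez}), we may assume that $z$ exceeds a large constant. Lemma \ref{lem:steer} then applies with $u=\delta=1$. Each of (F1) and (F2) yields two bad positions in $[i-W-G,i+W]$ at distance at least $n-1$. By Lemma \ref{lem:two}, (\ref{eq:heavy}) and (\ref{eq:cell}),
\[
\epsilon(\phi)\leq n^Ce^{-2nE(R)}+n^C\exp\left\{-\frac{G-2\Lambda}{Cn}\,z^2\right\}.
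\]
With the parameters (\ref{eq:default}), the second term is at most $n^Ce^{-2nE(R)}$, by (\ref{eq:Ez}). If $R-H$ is bounded away from zero, the same argument works with $W=n$ and $G=An$, for a large fixed integer $A$. The look-ahead is then $O(\ln M)$.

For the mean rate, at most $\imath(X(0,N+\Lambda])/\gamma'$ of the segments starting before $N$ are longest matches. All others start in zones, and a zone has at most $G+W+1$ positions. Thus
\[
\bar R\leq\frac{H\ln M}{\gamma'}+(G+W+1)\,\PP(0\text{ is bad})\ln M .
\]
If $z^2/\ln n\to\infty$, the last term is $o(1/n)$ by Lemma \ref{lem:dict}(iii). This proves (\ref{eq:mean}).

For the anchor code, call $i$ \emph{weak} if $\lambda(i)\leq n$. Note that $n<\Lambda$, since $R\geq H\geq\ln(1/p_{\max})$. Fix $j\geq1$, and suppose that no two weak positions in $[(6j-1)\Lambda^2,(6j+10)\Lambda^2]$ are at distance $n-1$ or more. These weak positions then miss a residue class. Moreover, at most one candidate of each pair has a weak position within distance $\Lambda^2$, so neither $a_j$ nor $a_{j+1}$ has one.

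From $a_j$, at most $n-1$ segments of length $n+1$ reach the missed class. The same holds backwards from $a_{j+1}$. Join the two parts by segments of length $n$. No segment starts at a weak position, so this is a factorization over $\D$ without short segments. The factorization chosen by the anchor code therefore has none either. By Lemma \ref{lem:two}, our supposition fails with probability at most $n^Ce^{-2nE(R)}$. Since $a_{j+1}-a_j\leq9\Lambda^2$, the anchor code attains (\ref{eq:square}).

\subsection{Transition}
Consider the steering code in the setting of Theorem \ref{thm:trans}. Call a cell bad if it contains a bad position. By Lemma \ref{lem:mdp}(i) with $\rho=0$, this has probability at most $\exp\{-(1-o(1))z^2/2\}$. With (\ref{eq:cell}), this settles $b<1/2$.

Let $b>1/2$. Fix a cell $j$ with $j$ large, and let $\mathcal N$ consist of the cells within $W$ positions of it. Then $|\mathcal N|=n^{1/2+o(1)}$. Windows starting in non-adjacent cells are disjoint. By (\ref{eq:heavy}), the contribution of (F3) is smaller than every power of $n$.

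Fix an integer $k_0$ with $k_0(b-1/2)>b$. Suppose that cell $j$ is bad and that $\mathcal N$ contains more than $2k_0+3$ bad cells. Then $k_0$ of them, other than $j$, are non-adjacent to each other and to $j$. This has probability at most
\[
|\mathcal N|^{k_0}n^{-(k_0+1)b+o(1)}\leq n^{-2b}\leq n^{-b\kappa(b)}.
\]
This covers (F1), which forces at least $\frac12\ln n$ bad cells in $\mathcal N$.

It remains to bound (F2) when $\mathcal N$ has at most $2k_0+3$ bad cells. They form $k\leq2k_0+3$ maximal runs of consecutive cells, one of which contains $j$. There are $O(|\mathcal N|^{k-1})$ possible systems of $k$ runs.

Let $D_l$ be the diameter of the set of bad positions in run $l$. These positions meet at most $\min\{D_l,n\}+1$ residue classes. Fix $\nu>0$, and let $\rho_l$ be $\min\{D_l/n,1\}$ rounded down to a multiple of $\nu$. Since all classes are met, $\sum_l\rho_l\geq1-2k\nu$ for large $n$. By convexity,
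\[
\sum_{l=1}^k\frac1{2-\rho_l}\geq\frac{k}{2-1/k+2\nu}.
\]
There are boundedly many choices of the $\rho_l$. For a given system of runs and given $\rho_l$, the events $\{D_l\geq\rho_ln\}$, each understood to require a bad position in run $l$, are independent. Lemma \ref{lem:mdp}(i) bounds the total probability by
\[
\max_{k\leq2k_0+3}\ n^{\frac{k-1}2-\frac{2bk}{2-1/k+2\nu}+o(1)}.
\]
Letting $\nu\to0$ gives $\epsilon(\phi)\leq n^{-b\kappa(b)+o(1)}$, as required.

\subsection{Limited Look-Ahead}
In Theorem \ref{thm:look}, proper codes suffice when $\rho=0$. Otherwise, fix $0<u'<u<u''<\min\{\rho,1\}$, and use the steering code with
\[
W=\lfloor un\rfloor-1,\qquad G=\left\lceil\frac{u''\ln M}{R-H}\right\rceil .
\]
Here $G/n\to\infty$ and $G\leq n^{3/2}$. For large $n$, the look-ahead is at most $\Delta$. Every head is open, with $r(c)\leq W+1\leq un$, so (F2) cannot occur. Lemma \ref{lem:steer} bounds the contribution of (F3) by $n^Ce^{-z\sqrt n/C}$.

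In case (F1), there are two bad positions in $[i-W-G,i]$ at distance at least $u'n$. Apply Lemma \ref{lem:mdp}(i) if their distance is below $n$. Otherwise apply Lemma \ref{lem:two}, noting that $2nE(R)\sim z^2$. Since $\ln n=o(z^2)$ and $z^2=o(z\sqrt n)$, we get
\[
\epsilon(\phi)\leq\exp\{-(1-o(1))z^2/(2-u')\}.
\]
Let $u'\uparrow\min\{\rho,1\}$.

\subsection{Non-Vanishing Overflow}
\label{sec:achfixed}
The function $F_T$ is nonincreasing in $\alpha$. It is subadditive in $T$, since tilings can be concatenated. It is also continuous in $\zeta$. Indeed, changing $\zeta$ amounts to adding a drift to $B$, the law of $B$ on $[0,T]$ is continuous in the drift in total variation, and $f_T$ is bounded. Thus, given $\alpha\in(\Psi(\zeta),1)$, we can fix $T$ and $\delta>0$ with $F_T(\zeta-\delta,\alpha)<-1$.

Charge $-\alpha$ for a long segment and $1-\alpha$ for a short one. Parse each successive block of $Tn$ letters by a factorization over $\D$ of least cost. Let $g_n\in[-T,CT]$ be that cost for one block. By the theorems of Donsker and Skorokhod, the blocks for different $n$ can be coupled so that, almost surely,
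\begin{equation}
\label{eq:donsker}
\frac{\imath(X(0,\lfloor tn\rfloor])-tnH}{\sigma\sqrt n}\to B(t)\quad\text{uniformly on }[0,T].
\end{equation}

Take an optimal tiling for $(B,\zeta-\delta,\alpha)$, and a small $\beta\in(0,1/(2T))$ depending on $B$. From left to right, replace each good tile by $n$ letters, and each other tile of length $y$ by $\lfloor(1-\beta)yn\rfloor$ letters. Make any remaining letters one last segment.

The rescaled cuts move by at most $\beta T+o(1)$. By uniform continuity of $B$, for small $\beta$ and large $n$ the segments from good tiles have information at most $nH+(\zeta-\delta/2)\sigma\sqrt n<\gamma$. The other segments have information at most $(1-\beta)nH+O(\sqrt n)<\gamma$. All are therefore in $\D$, and
\[
\limsup_n g_n\leq f_T(B,\zeta-\delta,\alpha)+1 .
\]
The reverse Fatou lemma gives $\EE g_n<0$ for large $n$, which means that $\epsilon(\phi)<\alpha$. Hence $\limsup\epsilon^*\leq\Psi(\zeta)$.

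\section{Converse}
\label{sec:conv}
Throughout this section, $\phi$ is an arbitrary code with at most $M$ words.

\subsection{Squaring}
Call position $i$ \emph{covered} if $x(i',j']$ is a dictionary word for some $i'\leq i$ and $j'\geq i+n$. Suppose that no position in $[t,t+n)$ is covered. Then the segment containing $x_{t+1}$ ends at a cut in $(t,t+n)$, and the segment starting at that cut is short. We bound the probability of this event from below.

There is an $n$-type $q$ with
\begin{equation}
\label{eq:q}
nH(q)\geq\ln M+(2m+4)\ln n,\qquad nD(q\|p)\leq nE(R)+O(\ln n).
\end{equation}
To find it, round the minimizer for $E(R+A\ln n/n)$ to an $n$-type, with $A$ a large constant. Rounding changes the entropy and the divergence by $O(\ln n/n)$.

Under a measure $\PP'$, let the letters be independent, with law $q$ in $(t,t+2n]$ and law $p$ elsewhere. Let $\mathcal A$ be the event that both halves of $X(t,t+2n]$ have type $q$, and that
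\begin{equation}
\label{eq:windows}
-\ln q(X(i,i+n])\geq nH(q)\qquad\text{for all } t\leq i\leq t+n .
\end{equation}
The type condition has $\PP'$-probability at least $(n+1)^{-2m}$. Given that condition, the numbers
\[
\ln q(X_{t+l})-\ln q(X_{t+n+l}),\qquad 1\leq l\leq n,
\]
sum to zero, and their joint law is invariant under cyclic shifts. Condition (\ref{eq:windows}) says that all their partial sums are nonnegative. As in the cycle lemma \cite{spitzer}, at least one cyclic shift has this property: start just after a smallest partial sum. Therefore
\[
\PP'(\mathcal A)\geq(n+1)^{-2m-1}.
\]

A dictionary word $w$ has at most $|w|$ placements covering a given $i\in[t,t+n)$. If such a placement is compatible with (\ref{eq:windows}), its $\PP'$-probability is at most $e^{-nH(q)}p_{\max}^{(|w|-2n)_+}$. Since $\sup_\ell\ell\, p_{\max}^{(\ell-2n)_+}\leq Cn$,
\[
\PP'(\mathcal A,\ \text{some } i\in[t,t+n)\text{ is covered})\leq Cn^2Me^{-nH(q)}\leq Cn^{-2m-2}.
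\]
For large $n$, this is at most $\PP'(\mathcal A)/2$. On $\mathcal A$, the likelihood ratio of $\PP$ to $\PP'$ is $e^{-2nD(q\|p)}$. By (\ref{eq:q}), a short segment starts in $[t,t+n)$ with $\PP$-probability at least $n^{-C}e^{-2nE(R)}$. Lemma \ref{lem:count} completes the proof of Theorem \ref{thm:square}.

\subsection{A Bound on the Speed of Steering}
Let $z\to\infty$ and $z=o(\sqrt n)$, and put $\eta=(R-H)/H=\sigma z/(H\sqrt n)$. Fix an integer $C_1\geq2\ln m/\ln(1/p_{\max})$.

\begin{Lemma}
\label{lem:drift}
Fix $\delta\in(0,1)$. Let $J$ be an interval of $O(n/\eta)$ positions, and put
\[
\omega=\delta+(1+\delta)\eta|J|/n .
\]
For large $n$, the following hold outside an event of probability at most $e^{-z\sqrt n/C}$.
\begin{enumerate}
\item[(i)] Every segment touching $J$ has length at most $C_1n$.
\item[(ii)] Let $c\in J$ be a cut. Let $i\geq c$ satisfy $i\equiv c\pmod n$ and $i+(\omega+C_1)n\leq\max J$. If all positions in $[i,i+\omega n]$ are high, then a short segment starts in $J$.
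\end{enumerate}
\end{Lemma}
\begin{proof}
We require that every segment touching $J$ have information at most $nR_\delta$, and that
\[
\imath(X(j,j'])\geq(j'-j-\delta n)H\qquad\text{for all } j<j'\text{ in }J.
\]
By Lemma \ref{lem:rare}, the first requirement fails with probability at most $n^Ce^{-\delta\sigma z\sqrt n}$. By Hoeffding's inequality, the second fails with probability at most $|J|^2e^{-n^2/(C|J|)}$. The sum is at most $e^{-z\sqrt n/C}$. The first requirement implies (i).

For (ii), suppose that all segments starting in $J$ are long. If the $h$-th cut after $c$ is $c'\in J$, then
\[
(c'-c-\delta n)H\leq hnR_\delta=hnH\big(1+(1+\delta)\eta\big).
\]
Since $hn\leq c'-c\leq|J|$, it follows that
\[
c+hn\leq c'\leq c+hn+\omega n .
\]
By (i) and induction, the $h$-th cut after $c$ does lie in $J$ for every $h\leq(i-c)/n$. For $h=(i-c)/n$, it lies in $[i,i+\omega n]$ and is high. The long segment starting there has information greater than $nR_\delta$, a contradiction.
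\end{proof}

\subsection{Transition}
Fix an integer $k\geq1$ and $\xi>0$. Take $\rho=1/k$, and take $\delta$ and $\pi$ from Lemma \ref{lem:mdp}(ii). For a positive integer $T\leq\sqrt n/\ln n$, let $J=[t,t+(4kT+2C_1)n)$. Since $z=O(\sqrt{\ln n})$, we have $\omega=\delta+o(1)$. Consider the positions
\[
i_{l,h}=t+C_1n+4(lT+h)n+\lfloor ln/k\rfloor,\qquad 0\leq l<k,\quad 0\leq h<T.
\]
Obstacles at these positions depend on disjoint sets of letters. With probability at least
\[
\big(1-(1-\pi)^T\big)^k\geq\big(\tfrac12\min\{1,T\pi\}\big)^k,
\]
there is, for every $l$, an obstacle at some $i_{l,h(l)}$. This bound is at least $n^{-C}$, so the exceptional event of Lemma \ref{lem:drift} is negligible in comparison.

Suppose these obstacles occur and the exceptional event does not. The first cut $c\geq t$ is then at most $t+C_1n$. The $k$ intervals $[i_{l,h(l)},\,i_{l,h(l)}+n/k]$ meet all residue classes, so one of them contains some $i\equiv c$. All positions in $[i,i+\omega n]$ are high. By Lemma \ref{lem:drift}, a short segment starts in $J$. Lemma \ref{lem:count} now gives
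\begin{equation}
\label{eq:transconv}
\epsilon(\phi)\geq\frac{\min\{1,T\pi\}^k}{CT}.
\end{equation}

If $b>1/2$, take $T=\lfloor\sqrt n/\ln n\rfloor$. Then $T\pi<1$, and (\ref{eq:transconv}) gives
\[
\frac{-\ln\epsilon^*}{z^2/2}\leq\frac{2k^2}{2k-1}-\frac{k-1}{2b}+2k\xi+o(1).
\]
Let $\xi\to0$ and minimize over $k$.

If $b<1/2$, take $k$ large and $\xi$ small, so that $2b(\frac k{2k-1}+\xi)<\frac12$. Then $T=\lceil1/\pi\rceil$ is allowed, and (\ref{eq:transconv}) gives $\epsilon^*\geq\pi/C$. Letting $\xi\to0$ and $k\to\infty$ completes the proof of Theorem \ref{thm:trans}.

\subsection{Limited Look-Ahead}
For $\rho\geq1$, the converse in Theorem \ref{thm:look} follows from Theorem \ref{thm:square}. Let $\rho<1$, and let $\phi$ have look-ahead $\Delta$. Fix $\xi>0$, and take $\delta$ and $\pi$ from Lemma \ref{lem:mdp}(ii). For $t\geq\Delta+C_1n$, let
\[
J=[t-\Delta-C_1n,\ t+(C_1+3)n].
\]
Then $\eta|J|/n\to\rho$, so $\omega\leq\rho+3\delta$ for large $n$.

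Let $c$ be the last cut not exceeding $t-\Delta$, and let $i\in[t,t+n)$ be congruent to $c$. Both are determined by $X(0,t]$. An obstacle at $i$ depends only on later letters, so it occurs with probability at least $\pi$. Outside the exceptional event of Lemma \ref{lem:drift}, we have $c\in J$, and the obstacle forces a short segment to start in $J$. Since $e^{-z\sqrt n/C}=o(\pi)$, Lemma \ref{lem:count} gives $\epsilon(\phi)\geq n^{-C}\pi$. Letting $\xi\to0$ completes the proof of Theorem \ref{thm:look}.

\subsection{Non-Vanishing Overflow}
Fix $\alpha\in(0,\Psi(\zeta))$ and a large integer $T$, so that $F_T(\zeta,\alpha)\geq0$. Put $\mu=\ln M+n^{1/4}$. With the costs of Sec. \ref{sec:achfixed}, let $g_n'\in[-T,CT]$ be the least cost of factoring $X(0,Tn]$ into words of information at most $\mu$. An optimal factorization has at most $T$ long pieces, and hence a bounded number of pieces.

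Use the coupling (\ref{eq:donsker}). For each outcome, pass to a subsequence along which $g'_n$ tends to its lower limit, the pattern of long and short pieces is constant, and the rescaled cuts converge. Every piece has length at most $n+O(\sqrt n)$, so the limit is a tiling. The first $n$ letters of a long piece have information at most $\mu$, so that piece converges to a good tile. A short piece costs at least as much as its limit. Thus $\liminf g_n'\geq f_T(B,\zeta,\alpha)$, and Fatou's lemma gives $\liminf\EE g_n'\geq0$.

Now consider any block of $Tn$ letters under the code $\phi$. By Lemma \ref{lem:rare}, all segments touching it have information at most $\mu$, with probability $1-o(1)$ uniformly in the block and the code. On that event, restricting the parsing to the block gives a factorization as above, and alters only the two end pieces. The segments starting in the block then cost at least $g_n'-2$, and there are at least $T/C_1-1$ of them. On the complementary event, they cost at least $-T$.

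For large $n$, each block therefore has expected cost at least $-3$, and its expected number of segments is at least $T/(2C_1)$. Summing over blocks gives $\epsilon(\phi)\geq\alpha-6C_1/T$. Letting $T\to\infty$ and $\alpha\uparrow\Psi(\zeta)$ proves that $\liminf\epsilon^*\geq\Psi(\zeta)$.

\section{Conclusion}
\label{sec:concl}
For the memoryless sources considered here, and under the long-run criterion, properness costs half of the overflow exponent. The loss is recovered by choosing the cuts with look-ahead, with the same bound on dictionary size and the same table look-up decoder. We have not determined the overflow probability at the critical point $b=1/2$, a closed form for $\Psi$, or the third-order term of the optimal rate. Sources with memory also remain to be treated.

\begin{thebibliography}{99}

\bibitem{tunstall}
B.~P. Tunstall, \emph{Synthesis of Noiseless Compression Codes}, Ph.D. dissertation, Georgia Institute of Technology, 1967.

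\bibitem{drmota}
M.~Drmota, Y.~A. Reznik, and W.~Szpankowski, ``Tunstall code, Khodak variations, and random walks,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp. 2928--2937, 2010.

\bibitem{jelinek}
F.~Jelinek and K.~Schneider, ``On variable-length-to-block coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~6, pp. 765--774, 1972.

\bibitem{merhavNeuhoff}
N.~Merhav and D.~L. Neuhoff, ``Variable-to-fixed length codes provide better large deviations performance than fixed-to-variable length codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~1, pp. 135--140, 1992.

\bibitem{iri}
N.~Iri and O.~Kosut, ``Fundamental limits of universal variable-to-fixed length coding of parametric sources,'' in \emph{Proc. 55th Allerton Conf.}, 2017, arXiv:1706.07582.

\bibitem{iriLossy}
N.~Iri, ``Universal variable-to-fixed length lossy compression at finite blocklengths,'' arXiv:2211.12539, 2022.

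\bibitem{truong}
L.~V. Truong and V.~Y.~F. Tan, ``The optimal compression rate of variable-to-fixed length source coding with a non-vanishing excess-distortion probability,'' arXiv:1803.06786, 2018.

\bibitem{merhav2026}
N.~Merhav, ``Statistics of the compression ratio of a variable-to-variable code: Exact moments and asymptotic behavior,'' arXiv:2607.14676, 2026.

\bibitem{savari}
S.~A. Savari, ``Variable-to-fixed length codes and plurally parsable dictionaries,'' in \emph{Proc. Data Compression Conf.}, 1999.

\bibitem{yamamoto}
H.~Yamamoto and H.~Yokoo, ``Average-sense optimality and competitive optimality for almost instantaneous VF codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~6, pp. 2174--2184, 2001.

\bibitem{marlin}
M.~Martinez, M.~Haurilet, R.~Stiefelhagen, and J.~Serra-Sagrist\`a, ``Marlin: A high throughput variable-to-fixed codec using plurally parsable dictionaries,'' in \emph{Proc. Data Compression Conf.}, 2017.

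\bibitem{matias}
Y.~Matias and S.~C. \c{S}ahinalp, ``On the optimality of parsing in dynamic dictionary based data compression,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 1999.

\bibitem{csiszar}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{altug}
Y.~Altu\u{g}, A.~B. Wagner, and I.~Kontoyiannis, ``Lossless compression with moderate error probability,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

\bibitem{kontoyiannis}
I.~Kontoyiannis and S.~Verd\'u, ``Optimal lossless data compression: Non-asymptotics and asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp. 777--795, 2014.

\bibitem{mogulskii}
A.~A. Mogul'skii, ``Large deviations for trajectories of multi-dimensional random walks,'' \emph{Theory Probab. Appl.}, vol.~21, no.~2, pp. 300--315, 1976.

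\bibitem{spitzer}
F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, pp. 323--339, 1956.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:dict}}
\label{app:dict}
(i) Deleting a letter from either end of a word cannot decrease its likelihood or increase its type class size. So $\D$ is closed under nonempty subwords. It contains all letters once $e^{-\gamma}\leq p_{\min}$. Words in $\D_1$ have length at most $\gamma/\ln(1/p_{\max})\leq\Lambda$. There are at most $(\Lambda+1)^m$ type classes of length at most $\Lambda$, so $|\D_2|\leq M/2$.

To count $\D_1$, enclose $\Theta$ in a closed box. Take a product grid in the box with mesh at most $\gamma^{-1/2}$ and $O(\gamma^{d/2})$ points, including the endpoints in each coordinate. For $w\in\D_1$, maximize $\ln p_\theta(w)$ over the box, and round the maximizer to a nearest grid point $\theta'$. Coordinates at an endpoint do not move, and the partial derivatives in the other coordinates vanish. The Hessian is $O(|w|)=O(\gamma)$. Hence $p_{\theta'}(w)\geq e^{-\gamma-C}$.

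For fixed $\theta'$, the words satisfying this inequality are the internal nodes of a complete $m$-ary tree. Each leaf has probability at least $e^{-\gamma}/C$, so there are at most $Ce^\gamma$ internal nodes. Thus $|\D_1|\leq C\gamma^{d/2}e^\gamma$, with $C$ depending only on the family. This is at most $M/2$ when $C_0$ is large.

(ii) Since $p$ is in the family, $\D_1$ contains every nonempty word with information at most $\gamma$. Extending a longest match by the next letter gives a word outside $\D$, and adds at most $\ln(1/p_{\min})$ to the information. The match therefore has information above $\gamma'$, and length at least $\gamma'/\ln(1/p_{\min})$.

(iii) Since $R\geq H\geq\ln(1/p_{\max})$, we have $n+1\leq\Lambda$. If $\lambda(i)\leq n$, the word $w=X(i,i+n+1]$ is outside $\D_2$. Its type $q$ then satisfies
\[
(n+1)H(q)\geq\ln|\mathcal T_w|\geq nR-O(\ln n).
\]
Summing over types bounds the probability by $(n+2)^m\exp\{-nE(R-O(\ln n/n))\}$. The claim follows because $E$ is Lipschitz.

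\section{Bounds on $\Psi$ and Proof of Corollary \ref{cor}}
\label{app:psi}
Take $T=3$ and $\alpha=Q(\zeta)$. The tiling by three unit intervals has expected cost zero. The increments of $B$ over
\[
[0,1],\quad[1,2],\quad[2,3],\quad[\tfrac12,\tfrac32],\quad[\tfrac32,\tfrac52]
\]
form a nondegenerate Gaussian vector. With positive probability, the first three exceed $\zeta$ and the last two do not. On this event, cut instead at $\frac12,\frac32,\frac52$. The cost falls from $3(1-\alpha)$ to $2(1-\alpha)-2\alpha$. The resulting random tiling has negative expected cost, and this remains true for slightly smaller $\alpha$. Hence $\Psi(\zeta)<Q(\zeta)$.

Next, with some probability $\pi_0>0$, all unit increments of $B$ starting in $[0,2]$ exceed $\zeta$. Every interval of length $2$ contains the start of a tile. Applying this to $T$ blocks of length $3$ gives
\[
3F_T\geq F_{3T}\geq(1-\alpha)\pi_0T-3\alpha T .
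\]
The right side is nonnegative for small $\alpha$, so $\Psi(\zeta)>0$. This completes the proof of Theorem \ref{thm:fixed}.

For Corollary \ref{cor}, note that $\epsilon^*(M,n)$ is nondecreasing in $n$. When $z=o(\sqrt n)$, we have $n\sim\ln M/H$, and changing $n$ by one changes $z$ by $O(n^{-1/2})$.

For (i), we have just shown that $F_3(Q^{-1}(\epsilon),\alpha)<0$ for some $\alpha<\epsilon$. By continuity, $F_3(\zeta,\alpha)<0$ for some $\zeta<Q^{-1}(\epsilon)$, so $\Psi(\zeta)<\epsilon$. Choose $n$ with $z\to\zeta$ and apply Theorem \ref{thm:fixed}.

For (ii), the function $b\kappa(b)$ is strictly increasing, and jumps from $1/2$ to $3/4$ at $b=1/2$. For $b>1/2$,
\[
b\kappa(b)\geq a\quad\Longleftrightarrow\quad b\geq\frac{(2k-1)(2a+k-1)}{4k^2}\ \text{ for all }k\geq1 .
\]
The supremum on the right is $1/2$ for $a\leq3/4$. It is attained and exceeds $1/2$ for $a>3/4$, and it equals $a/2$ for $a\geq3/2$. The generalized inverse of $b\kappa(b)$ is therefore $a\,v(a)$.

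Choose $n$ with $z\sim\sqrt{2v'\ln(1/\epsilon)}$, where $v'\neq v(a)$ is close to $v(a)$. Apply Theorem \ref{thm:trans} if $a<\infty$, and Theorem \ref{thm:square} if $a=\infty$. For large $M$, this gives $\epsilon^*<\epsilon$ when $v'>v(a)$, and $\epsilon^*>\epsilon$ when $v'<v(a)$. Since $R=H+\sigma z/\sqrt n$ and $Q^{-1}(\epsilon)\sim\sqrt{2\ln(1/\epsilon)}$, formula (\ref{eq:rate}) follows.

\end{document}
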